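# SHARP SIZE × CURVATURE THRESHOLDS FOR MINIMUM LENGTH PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a compact subset of a Hilbert space, any two points of which are joined in $D$ by a path of deflection at most $\Theta\le\pi/2$, curvature at most $1/R$ and length at most $\Delta$. Chavent proved that such paths have global radius of curvature at least $R$, whatever $\Delta$ is. We determine when they can be replaced by the minimum length paths of $D$. The latter also have global radius of curvature at least $R$ if $\Delta/R\le c\,e^{\pi/(\sqrt2\,\Theta)}$. On the other hand, their global radius of curvature vanishes on some smooth surfaces with $\Delta/R\le C\,e^{\pi/(\sqrt2\,\Theta)}$. Here $c$ and $C$ are absolute constants. For subsets of $\mathbb R^3$ the threshold is $e^{(\pi+o(1))/\Theta}$ as $\Theta\to0$. The exact exponent is also found for surfaces in $\mathbb R^n$, $n\ge3$. A consequence for non-linear least squares is given.

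**Keywords**

Strictly quasiconvex sets, global radius of curvature, geodesics, non-linear least squares.

**Summary**

1 - Introduction
2 - Paths, deflection and the critical size × curvature product
3 - A size × curvature condition for minimum length paths
4 - Surfaces on which minimum length paths spiral
5 - Obtaining the exact exponent in $\mathbb R^3$ and for surfaces
6 - A consequence for non-linear least squares

## 1 - INTRODUCTION

Consider

(1.1) $F$ a real Hilbert space,

(1.2) $D\subset F$ a compact set, in general not convex.

In [1], Chavent studies the projection on $D$ by means of a collection of paths drawn in $D$. If their global radius of curvature $R_G$ is positive, $D$ is strictly quasiconvex: points within distance $R_G$ of $D$ have a unique and stable projection, and the distance to such a point has no parasitic local minimum. This holds in particular, with no restriction on size, if the paths have bounded curvature and deflection at most $\pi/2$.

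The outcome depends on the paths, and a bad choice spoils even a convex set. At the end of [1, §5] it is conjectured that $R_G>0$ becomes necessary for strict quasiconvexity when minimum length paths are used. For one fixed collection, the relation between the two properties is treated in [2, Chapter 7]. We are concerned with the other reading of the conjecture, which bears on the choice of the collection: *if $D$ is strictly quasiconvex for some paths, do its minimum length paths detect this?*

Two kinds of earlier results point to a positive answer. Shortest paths in sets of positive reach have bounded curvature [3], so that the estimates of [1, §6] apply to them as long as the size × curvature product $\Delta/R$ is less than $\pi$. Next, a path with $R_G>0$ has increasing chords [4], and in the plane a geodesic enclosed between two self-approaching paths, or two paths with increasing chords, inherits their property [5], [6]. In the opposite direction, shortest paths on needle-like convex surfaces can wind many times around their chord [7]. That example is not concerned with deflection or with $R_G$.

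We show that the answer is negative, however small the deflection $\Theta$ is, and we locate the size at which it becomes so.

We first prove that minimum length paths satisfy $R_G\ge R$ whenever

(1.3) $\qquad\Delta/R\le c\,\exp\big(\pi/(\sqrt2\,\Theta)\big)$

(Theorem 3.3).

We then construct smooth graphs over convex plane domains which show that, among dimension-free conditions, (1.3) is optimal up to the value of $c$ (Theorem 4.2). On these graphs no collection of minimum length paths gives strict quasiconvexity.

Third, we prove that as $\Theta\to0$ the exact constant in the exponent is $\pi$ for subsets of $\mathbb R^3$, and $\pi\sqrt{(n-1)/(2n-4)}$ for subsets of $\mathbb R^n$ of Hausdorff dimension less than 3 (Theorem 5.4). For arbitrary subsets of $\mathbb R^n$, $4\le n<\infty$, we only obtain two-sided bounds on this constant.

Some of the ideas have classical sources. The logarithmic rotation estimate of Lemma 3.2 is a version for curves of the estimates of John [8] and Gutlyanskiĭ and Martio [9] for bi-Lipschitz maps. Lengthening curves by corrugation is due to Nash and Kuiper [10], [11], and guiding geodesics through cheap corridors goes back to Hedlund [12].

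## 2 - PATHS, DEFLECTION AND THE CRITICAL SIZE × CURVATURE PRODUCT

Paths are parametrized by arc length. We put

(2.1) $\qquad J_q=\sqrt{q/(2q+2)}\quad(q\ge1),\qquad J_\infty=1/\sqrt2 .$

By Jung's theorem, a subset of $\mathbb R^q$ of diameter $\kappa$ lies in a ball of radius $J_q\kappa$.

**Definition 2.1** (attributes of a path, after [1])

Let $P:[0,L]\to F$ be a $C^1$ path. Its *deflection* is the largest angle between two of its tangents. For $s<t$, let $\rho_G(s,t)$ be the distance from $P(s)$ to the set

(2.2) $\qquad\{z:\ \langle z-P(s),P'(s)\rangle\le0\le\langle z-P(t),P'(t)\rangle\}.$

The *global radius of curvature* $R_G(P)$ is the infimum of $\rho_G(s,t)$ over all $s<t$ and both orientations of $P$.

It is immediate that

(2.3) $\qquad\rho_G(s,t)\ge\langle P(t)-P(s),P'(t)\rangle$, and $\rho_G(s,t)=0$ if the right-hand side is $\le0$.

**Definition 2.2** (type of a set)

Let $0<\Theta\le\pi/2$ and $0<R,\Delta<\infty$. A $C^2$ path in $D$ is *admissible* if its deflection is at most $\Theta$, its curvature at most $1/R$ and its length at most $\Delta$. The compact set $D$ is *of type* $(\Theta,R,\Delta)$ if any two distinct points of $D$ are joined by an admissible path.

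We use the following result of [1, Theorems 5.12 and 6.7]. A set of type $(\Theta,R,\Delta)$ is strictly quasiconvex for its admissible paths, every $z$ with $d(z,D)<R$ has a unique projection $\Pi z$, and

(2.4) $\qquad|\Pi z_0-\Pi z_1|\le(1-d/R)^{-1}|z_0-z_1|\quad$ if $\ |z_0-z_1|+\max_jd(z_j,D)\le d<R$.

Let $d_D$ be the inner distance of $D$. By compactness it is realized by minimum length paths, which we also call *shortest paths*. They are $C^1$ by Lemma 3.1 below. We denote by $R_G^*(D)$ the infimum of their global radii of curvature.

**Definition 2.3** (critical product)

$S_n(\Theta)$ is the infimum of $\Delta/R$ over all sets $D\subset\mathbb R^n$ of type $(\Theta,R,\Delta)$ with $R_G^*(D)=0$. We write $S_\infty(\Theta)$ when all Hilbert spaces are allowed, and $S_n^{\rm surf}(\Theta)$ when $D\subset\mathbb R^n$ is required to have Hausdorff dimension less than 3.

**Lemma 2.4**

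Let $D$ be of type $(\Theta,R,\Delta)$ with $\Theta<\pi/2$, and let $n=\dim F\in\{2,\dots,\infty\}$. Then:

i) the tangents of an admissible path, and the chords of its subpaths, make an angle at most $\Theta$ with its chord;

ii) $d_D(p,p')\le K|p-p'|$ for $p,p'\in D$, where $K^{-2}=\cos\Theta+(1-\cos\Theta)/n$.

*Proof.* The vectors within angle $\Theta$ of a given vector form a convex cone, and chords are integrals of tangents. This gives i).

The chord of an admissible path, divided by its length, lies in the closed convex hull of its tangents. Every point of this hull has squared norm at least $\cos\Theta$, which settles the case $n=\infty$. If $n<\infty$, the point of the hull nearest to $0$ lies in a supporting hyperplane. It is therefore a convex combination of at most $n$ tangents, with weights $\lambda_i$. Its squared norm is at least $\cos\Theta+(1-\cos\Theta)\sum\lambda_i^2\ge K^{-2}$. ∎

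In §3 and §5 we write $\omega=\sqrt{K^2-1}$. Uniformly in $n$,

(2.5) $\qquad\omega\ge\tan(\Theta/2),\qquad 1/\omega=1/(J_{n-1}\Theta)+O(\Theta)\quad$ as $\Theta\to0$.

## 3 - A SIZE × CURVATURE CONDITION FOR MINIMUM LENGTH PATHS

Let $D$ be of type $(\Theta,R,\Delta)$, scaled so that $R=1$. Let $\gamma:[0,L]\to D$ be a shortest path from $Y$ to $X$.

**Lemma 3.1** (first variation)

The derivative $\gamma'$ is 1-Lipschitz. If $\Theta<\pi/2$, the function $g=\frac12|\gamma-X|^2$ satisfies

(3.1) $\qquad g''\ge1-L\tan\Theta\quad$ almost everywhere.

*Proof.* Let $\xi:[0,L]\to F$ be Lipschitz and vanish at both ends. Suppose that $d(\gamma+\tau\xi,D)\le\tau b$ for small $\tau>0$, with $b$ continuous. The curve $\Pi(\gamma+\tau\xi)$ joins $Y$ to $X$ in $D$, so (2.4) gives
$$L\le\int_0^L\frac{|\gamma'+\tau\xi'|}{1-\tau b}.$$
Differentiating at $\tau=0$ we obtain

(3.2) $\qquad\int\langle\gamma',\xi'\rangle+\int b\ge0 .$

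One can always take $b=|\xi|$. With $\xi$ a scalar test function times a unit vector $w$, this shows that every $\langle\gamma,w\rangle$ has second derivative bounded by 1. The first assertion follows.

Now take $\xi=\eta\,(X-\gamma)$, with $\eta\ge0$ a test function. Lemma 2.4 i), applied to an admissible path from $\gamma(s)$ to $X$, allows $b=\eta L\tan\Theta$. Since $\int\langle\gamma',\xi'\rangle=\int\eta\,(g''-1)$, (3.2) gives (3.1). ∎

For $0<s\le L$ we define

(3.3) $\qquad\phi(s)=$ the angle between $\gamma(s)-Y$ and $X-Y$.

**Lemma 3.2** (rotation of the chord)

Let $\Theta<\pi/2$. Then

(3.4) $\qquad|\phi(s)-\phi(t)|\le\omega\,\big(\log(t/s)+\tfrac12\big)\qquad(0<s\le t\le L).$

If moreover $L\ge1$ and $\phi(1)\le\pi/2$, then

(3.5) $\qquad\langle X-Y,\gamma'(0)\rangle\ge L\,\big(K^{-2}\cos\phi(1)-\tfrac12\tan\Theta\big).$

*Proof.* Put $r=|\gamma-Y|$, so that $s/K\le r(s)\le s$. The unit vector $(\gamma-Y)/r$ has speed $\sqrt{1-r'^2}/r$, and $\omega\sqrt{1-r'^2}+r'\le K$ by the Cauchy–Schwarz inequality. Hence
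$$\omega\,|\phi(s)-\phi(t)|\le\int_s^t\frac{K-r'}{r}\le K^2\log\frac ts-\log\frac t{Ks}=\omega^2\log\frac ts+\log K .$$
As $\log K\le\omega^2/2$, this is (3.4).

Integrating (3.1) twice over $[0,1]$ gives
$$\langle X-Y,\gamma'(0)\rangle=-g'(0)\ge g(0)-g(1)+\tfrac12-\tfrac12L\tan\Theta .$$
Finally $g(0)-g(1)=r(1)r(L)\cos\phi(1)-\frac12r(1)^2\ge K^{-2}L\cos\phi(1)-\frac12$. ∎

This leads to the first main result.

**Theorem 3.3**

There is an absolute constant $c>0$ with the following property. Let $D$ be of type $(\Theta,R,\Delta)$, and $n=\dim F\in\{2,\dots,\infty\}$.

If:

(3.6) $\qquad\Delta/R\le c\,\exp\big(\pi/(2J_{n-1}\Theta)\big),$

which is the case in every dimension under (1.3),

Then:

(3.7) $\qquad R_G^*(D)\ge R.$

*Proof.* Take $R=1$. Subpaths and reversals of shortest paths are shortest paths. It therefore suffices to show that $\rho_G(0,L)\ge1$ for each shortest path, of length $L\le\Delta$.

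Suppose first that $L\le\pi/2$. By Lemma 3.1, the angle between $\gamma'(s)$ and $\gamma'(L)$ is at most $L-s$. Hence $\langle X-Y,\gamma'(L)\rangle\ge\sin L$. If $z$ belongs to (2.2) with $(s,t)=(0,L)$, then
$$\sin L\le\langle z-Y,\gamma'(L)\rangle\le|z-Y|\sin L,$$
where the second inequality uses $\langle z-Y,\gamma'(0)\rangle\le0$. So $\rho_G(0,L)\ge1$.

For $L>\pi/2$, by (2.3) and reversal, it is enough to show that (3.5) applies and that its right-hand side is at least 1. Put $T=\pi/(2\omega)-\frac12$. We claim that this is so when $L\le e^{T-4}$ and $\Theta\le\Theta_0$, a small absolute constant. By (3.4),
$$\phi(1)\le\pi/2-\omega\,(T-\log L).$$

If $L\le10$, the bracket in (3.5) tends uniformly to 1 as $\Theta\to0$, and the claim follows from $L>\pi/2$.

Let $L\ge10$. For small $\Theta$ we have $2K^{-2}/\pi\ge0.6$ and $\frac12\tan\Theta\le1.2\,\omega$. Using $\sin x\ge2x/\pi$ and $T-\log L\ge4$, we find that the right-hand side of (3.5) is at least
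$$0.3\,\omega L\,(T-\log L)\ge3\omega\,(T-\log10).$$
This tends to $3\pi/2$ as $\Theta\to0$, which proves the claim.

By (2.5) we can choose $c$ so small that (3.6) implies $\Delta\le e^{T-4}$ when $\Theta\le\Theta_0$, and $\Delta\le\pi/2$ when $\Theta>\Theta_0$. ∎

## 4 - SURFACES ON WHICH MINIMUM LENGTH PATHS SPIRAL

We cover a plane with concentric ripples of slope about $\omega$, and leave flat a corridor along a curve close to the spiral $\theta=\omega\log r$. Following the corridor will be slightly cheaper than crossing the ripples. All relative losses at radius $r$ are kept of order $r^{-1/3}$. This is integrable against $dr/r$, which is why only a constant factor is lost.

In this paragraph $\omega\in(0,1]$ is a free parameter, $q\in\{1,\dots,\infty\}$, and $\mathbb R^\infty$ means $\ell^2$. The constants $C,C_0,C_1,C_2$ depend only on $q$.

**Lemma 4.1** (ripples)

There are a convex subset $\mathcal K$ of the unit ball of $\mathbb R^q$, containing $0$ and of diameter $1/J_q$, and smooth maps $U:[1,\infty)\to\mathcal K$ and $W:[1,\infty)\to\mathbb R^q$, such that

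(4.1) $\qquad\int_1^r(1-|U|)\le Cr^{2/3},$

(4.2) $\qquad|W|\le C\omega r^{1/3},\qquad|W'-U|\le Cr^{-1/3},\qquad|W''|\le C/\omega .$

*Proof.* For $q<\infty$, let $\mathcal K$ be a regular simplex inscribed in the unit sphere. Put $t_0=1$ and $t_{j+1}=t_j+\omega t_j^{1/3}$. Cut each $[t_j,t_{j+1}]$ into $q+1$ equal parts, and let $U_0$ equal the $i$-th vertex on the $i$-th part. Put $U_0=0$ for $r<1$, and $W_0(r)=\int_1^rU_0$. Since $W_0$ vanishes at every $t_j$, we have $|W_0(r)|\le\omega r^{1/3}$.

Let $U,W$ be the convolutions of $U_0,W_0$ with a standard mollifier supported in $[-\omega,\omega]$. Then $W'=U$ and (4.2) holds. Moreover $|U|=1$ except within distance $\omega$ of a jump of $U_0$. As $t_{j+1}^{2/3}-t_j^{2/3}\ge\omega/2$, there are at most $Cr^{2/3}/\omega$ jumps in $[1,r+1]$. This gives (4.1).

For $q=\infty$, let $\mathcal K$ consist of the points of the unit ball with non-negative coordinates. Choose a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$, and put $U(r)=(\psi(r/\omega-j))_j$. Then $|U|=1$, $|U'|\le C/\omega$, and $U(t)\perp U(t')$ when $|t-t'|\ge2\omega$. Define $W$ by
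$$W'=U-W/(\omega r^{2/3}),\qquad W(1)=0 .$$
Thus $W(r)=\int_1^rk(t)U(t)\,dt$ with $0\le k(t)\le e^{-(r-t)/(\omega r^{2/3})}$, and
$$|W(r)|^2\le\iint_{|t-t'|\le2\omega}k(t)k(t')\le4\omega\int_1^rk^2\le2\omega^2r^{2/3}.$$
The other two bounds in (4.2) follow from the differential equation. ∎

The second main result is the following.

**Theorem 4.2**

Let $q\in\{1,\dots,\infty\}$ and $0<\Theta\le\pi/2$. There are a compact convex set $\Omega\subset\mathbb R^2$ and a smooth map $\Psi:\Omega\to\mathbb R^q$ whose graph $D$ has the following properties.

i) $D$ is of type $(\Theta,R,\Delta)$, the lifts of the segments of $\Omega$ being admissible, with

(4.3) $\qquad\Delta/R\le C\exp\big(\pi/(2J_q\Theta)\big).$

ii) There are $O,X\in D$ such that every shortest path between them contains a point $Z$ with

(4.4) $\qquad|Z-X|>|O-X| .$

Consequently $R_G^*(D)=0$, and $D$ is not strictly quasiconvex for any collection of minimum length paths.

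iii) If $q=1$, then $\Omega$ is a disc and all shortest paths of $D$ are smooth.

*Proof.* An example for one value of $\Theta$ serves for all larger values, so we may suppose $\Theta$ and $\omega$ small.

*Step 1: the surface.* Constants $A\ge B\ge1$, depending only on $q$, will be fixed below. Let $(r,\theta)$ be polar coordinates, $e_r$ the radial unit vector, and
$$r_0=A^3,\qquad r_*=(2r_0)^{3/2},\qquad\vartheta(r)=\omega\int_0^r(1-At^{-1/3})_+\,\frac{dt}t .$$
For $r\ge r_0$ we have $\omega(\log(r/r_0)-3)\le\vartheta(r)\le\omega\log r$. Define $r_1$ by

(4.5) $\qquad\vartheta(r_1)=\pi/2+\omega(\log r_*+2),\qquad$ so that $\quad r_1\le e^5r_0r_*\,e^{\pi/(2\omega)}.$

If $q=1$, let $\Omega$ be the disc $r\le5r_1$. Otherwise let $\Omega$ be the sector $-2\omega\le\theta\le\vartheta(r_1)+3\omega$ of this disc. Its opening is $\pi/2+O(\omega)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. With $\theta-\vartheta(r)$ taken in $[-\pi,\pi]$, put
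$$\zeta=\frac{r^{1/3}(\theta-\vartheta(r))}\omega,\qquad a=\chi\Big(\frac r{r_0}\Big)\,\chi(|\zeta|)\,\Big(1-\chi\Big(\frac r{2r_1}\Big)\Big),\qquad m=1-Br^{-1/3},$$

(4.6) $\qquad\Psi=\omega\,a\,m\,W(r)\ $ for $r\ge r_0,\qquad\Psi=0\ $ for $r\le r_0$.

The map $\Psi$ is smooth and vanishes on the spiral $\theta=\vartheta(r)$. Let $O$ be the origin, and $X$ the point of the spiral at radius $r_1$.

*Step 2: curvature and deflection.* For $r\ge r_0$ we have $0\le m\le1$ and
$$|D(am)|\le C/(\omega r^{2/3}),\qquad|D^2(am)|\le C/(\omega^2r^{4/3}),$$
with $C$ independent of $A$ and $B$. By (4.2), $|D^2\Psi|\le C$, so lifted segments have curvature at most $C$. Again by (4.2), for a unit vector $u\in\mathbb R^2$,
$$D\Psi\,u=\omega\,\big(m\,a\langle u,e_r\rangle U+e\big),\qquad|e|\le C_0r^{-1/3},$$
where $C_0\ge1$ is independent of $A$ and $B$. We fix $B=3C_0$, so that $|e|\le(1-m)/3$. Then $D\Psi\,u/\omega$ lies in the convex hull of the ball of radius $1/3$ and of the vectors $a\langle u,e_r\rangle U$. In particular $|D\Psi|\le\omega$.

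We estimate the diameter of this hull for fixed $u$. Take two of these vectors, at points of $\Omega$ with radial directions $e_r,e_r'$. If $\langle u,e_r\rangle$ and $\langle u,e_r'\rangle$ have the same sign, both vectors lie in $\mathcal K$ or both in $-\mathcal K$. Otherwise their distance is at most
$$|\langle u,e_r\rangle|+|\langle u,e_r'\rangle|\le|e_r-e_r'| .$$
This is at most $2=1/J_1$ on the disc, and at most $\sqrt2+O(\omega)$ on the sector. Since $4/3<\sqrt2\le1/J_q$, the hull has diameter at most $(1+C_2\omega)/J_q$, where $C_2$ is determined by $A$.

The angle between $(u,y)$ and $(u,y')$ is at most $|y-y'|$. So lifted segments have deflection at most $\omega(1+C_2\omega)/J_q$. Their length is at most $20r_1$. Once $A$ is fixed we take
$$\omega=J_q\Theta/(1+C_2\Theta),$$
and i) follows from (4.5).

*Step 3: a shortest path from $O$ enters the corridor early.* Put $k=\sqrt{1+\omega^2}$. We shall use

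(4.7) $\qquad\tfrac13\omega^2(1-x)\le k-\sqrt{1+\omega^2x^2}\le\omega^2(1-x)\qquad(0\le x\le1).$

Let $\gamma$ be a shortest path from $O$ to $X$. The spiral joins these points with length at most $kr_1$, so $r\le2r_1$ along $\gamma$. Call *corridor* the closed set $\{r\ge r_0,\ |\zeta|\le2\}$, which contains $X$ but not $O$. Let $Z$ be the first point of $\gamma$ over the corridor. Its polar coordinates are $(\varrho,\vartheta(\varrho)+\beta)$, with $|\beta|\le2\omega\varrho^{-1/3}$.

Before $Z$, at points with $r\ge2r_0$, we have $a=1$ and $\Psi=\omega mW$. Put $\mu=\min(1,|(mW)'|)$ for $r\ge2r_0$, and $\mu=0$ for $r<2r_0$. The length element of $\gamma$ before $Z$ is then at least $\sqrt{1+\omega^2\mu^2}\,|dr|$. By (4.1) and (4.2),
$$\int_0^\varrho(1-\mu)\le2r_0+C_1\varrho^{2/3},$$
with $C_1$ independent of $A$. Hence, by (4.7),

(4.8) $\qquad d_D(O,Z)\ge k\varrho-\omega^2\big(2r_0+C_1\varrho^{2/3}\big).$

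On the other hand, $O$ and $Z$ are joined by the lift of the curve
$$\theta=\vartheta(r)+\beta\,\varrho^{-2/3}\,(r-\varrho+\varrho^{2/3})_+,\qquad0\le r\le\varrho,$$
which lies in $\Omega$. For $r\le\varrho-\varrho^{2/3}$ this curve is the flat spiral. Its length element is $\sqrt{1+\omega^2x^2}\,dr$ with $0\le x\le1-A\varrho^{-1/3}$. On the remaining part $|r\theta'|\le3\omega$, so the length element of the lift is at most $k\sqrt{1+9\omega^2}\,dr\le(1+5\omega^2)\,dr$. By (4.7),

(4.9) $\qquad d_D(O,Z)\le k\varrho-\omega^2(A/3-5)\,\varrho^{2/3}.$

We fix $A=\max(B,3C_1+18)$. Then (4.8) and (4.9) give $\varrho^{2/3}\le2r_0$, that is, $\varrho\le r_*$.

*Step 4: conclusion.* The polar angle of $Z$ lies in $[-2\omega,\ \omega(\log r_*+2)]$. By (4.5), it differs from that of $X$ by an amount in $[\pi/2,\pi]$. As $X$ lies in the base plane, $\langle Z,X\rangle\le0$. Since $Z\ne O$, (4.4) follows.

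Orient $\gamma$ from $X$ to $O$. The distance to $X$ decreases somewhere along it, so $R_G(\gamma)=0$ by (2.3). This distance is not quasiconvex along $\gamma$ either, which violates [1, Definition 3.7] with $z=X$. This proves ii).

Let $q=1$. Since $\Psi=0$ for $r\ge4r_1$, it extends by zero to a smooth function on $\mathbb R^2$. A minimizing geodesic of the extended graph with ends in $D$ cannot leave $D$: an excursion would be a straight segment outside $\Omega$ with both ends on $\partial\Omega$. So the shortest paths of $D$ are geodesics of a smooth complete surface, which proves iii). ∎

**Corollary 4.3**

For $0<\Theta\le\pi/2$, with absolute constants $c,C$,

(4.10) $\qquad c\,e^{\pi/(\sqrt2\,\Theta)}\le S_\infty(\Theta)\le C\,e^{\pi/(\sqrt2\,\Theta)},$

and for $3\le n<\infty$,

(4.11) $\qquad c\,e^{\pi/(2J_{n-1}\Theta)}\le S_n(\Theta)\le S_n^{\rm surf}(\Theta)\le C_n\,e^{\pi/(2J_{n-2}\Theta)}.$

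## 5 - OBTAINING THE EXACT EXPONENT IN $\mathbb R^3$ AND FOR SURFACES

We now show that the exponent on the right of (4.11) is the correct one under the hypothesis

(5.1) $\qquad D\subset\mathbb R^n$ is of type $(\Theta,R,\Delta)$, and either $n=3$, or $n>3$ and $D$ has Hausdorff dimension less than 3.

The reason is that, once the chord of a shortest path has turned through a definite angle, $D$ extends in two directions. Only $n-2$ directions are then left for ripples.

We write $J=J_{n-2}$ and use coordinates $(x,y,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$. A vector $\nu$ is called *normal* at $p\in D$ if $\langle\nu,P'(0)\rangle\le0$ for every admissible path $P$ starting at $p$. By Lemma 2.4 i), such a vector satisfies

(5.2) $\qquad\langle\nu,p'-p\rangle\le\Theta\,|\nu|\,|p'-p|\qquad\forall p'\in D.$

The first lemma is a standard penalization argument. Subscripts $E$ and $\perp$ denote components in a subspace $E$ and in its orthogonal complement.

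**Lemma 5.1** (lifting)

Let $p_0\in D$, $h>0$ and $0<\varepsilon\le1$. Suppose that all normals at points of $D$ within $3h$ of $p_0$ satisfy $|\nu_E|\le\varepsilon|\nu_\perp|$. Then for each $w\in E$ with $|w|\le h$ there is $p\in D$ with
$$(p-p_0)_E=w,\qquad|(p-p_0)_\perp|\le2\varepsilon|w| .$$

*Proof.* Take $p_0=0$. For small $\delta>0$, let $p$ minimize $2\varepsilon|p_E-w|+(|p_\perp|^2+\delta^2)^{1/2}$ over $D$. Comparison with $0$ gives $|p_E-w|\le|w|$ and $|p_\perp|\le2\varepsilon|w|+\delta$, so $|p|\le3h$. If $p_E\ne w$, minus the gradient at $p$ is a normal with $|\nu_E|=2\varepsilon$ and $|\nu_\perp|\le1$, which is excluded. So $p_E=w$, and we let $\delta\to0$. ∎

**Lemma 5.2** (improved length estimate)

Assume (5.1) and $\Theta\le\varepsilon\le\varepsilon_0$, a small absolute constant. Let $a=0$ and $b=(\ell,0,0)$, $\ell>0$, belong to $D$.

If all normals at points of $D$ within $10\Theta\ell$ of $[a,b]$ satisfy

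(5.3) $\qquad|(\nu_x,\nu_z)|\le\varepsilon|\nu_y|,$

Then, with $C$ absolute:

(5.4) $\qquad d_D(a,b)\le\ell\,\big(1+\tfrac12(1+C\varepsilon)J^2\Theta^2\big).$

*Proof.* Let $E$ be the $(x,z)$-plane. For $0\le x\le\ell$ put
$$I_x=\{y:\ |y|\le3\Theta\ell,\ (x,y,0)\in D\}.$$
An admissible path from $a$ to $b$ has a point of abscissa $x$ within $\ell\tan\Theta$ of the axis. By Lemma 5.1, $I_x$ has an element of norm at most $2\Theta\ell$.

*If $n=3$, the element of least norm of $I_x$ is unique.* Suppose that $\pm y$, $y>0$, both have least norm. An admissible path between $(x,\pm y,0)$ crosses the plane $E$ within $y\tan\Theta$ of $(x,0,0)$. Lemma 5.1 then gives an element of $I_x$ of norm at most $2\varepsilon y\tan\Theta<y$, a contradiction.

*If $n>3$, $I_x$ is a single point.* Otherwise take distinct points $p^\pm=(x,y^\pm,0)$ with $y^\pm\in I_x$. Let $e$ be the unit vector along $p^+-p^-$, and let $p_0$ be the point where an admissible path between them crosses their bisecting hyperplane. By (5.2) with $p'=p^\pm$, normals near $p_0$ satisfy $|\langle\nu,e\rangle|\le3\Theta|\nu|$. Together with (5.3), this allows Lemma 5.1 to be applied near $p_0$ to the subspace $E\oplus\mathbb Re$. The projection of $D$ on this three-dimensional space then has an interior point, contrary to (5.1).

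In both cases let $f(x)$ be the element of least norm of $I_x$. Then $f(0)=f(\ell)=0$, and $f$ is $2\varepsilon$-Lipschitz. For $n>3$ this follows directly from Lemma 5.1. For $n=3$ that lemma gives it for $|f|$; uniqueness and compactness then make $f$ continuous, so it holds for $f$.

Let $x<x'$ be points of $(0,\ell)$ where $f$ is differentiable. Let $v,v'$ be the end tangents of an admissible path from $(x,f(x),0)$ to $(x',f(x'),0)$. By Lemma 2.4 i) they are within angle $3\varepsilon$ of the $x$-axis, and $|v_z|,|v'_z|\le\Theta$. Their slopes $\sigma=v_y/v_x$ and $\sigma'=v'_y/v'_x$ satisfy $|\sigma-\sigma'|\le(1+C\varepsilon)\Theta$.

We move the points of this path near its ends to $z=0$ by Lemma 5.1. For small $\tau>0$, it follows that $I_{x+\tau}$ has a point within $3\varepsilon\Theta\tau$ of $f(x)+\tau\sigma$, and that $I_{x'-\tau}$ has a point within $3\varepsilon\Theta\tau$ of $f(x')-\tau\sigma'$. Hence, with $\kappa=(1+C\varepsilon)\Theta$ and a larger $C$,

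(5.5) $\qquad|f'(x)-f'(x')|\le\kappa\quad$ if $n>3$,

(5.6) $\qquad f'(x)-f'(x')\le\kappa\quad$ if $n=3$ and $f(x),f(x')>0$.

We claim that

(5.7) $\qquad\int_0^\ell|f'|^2\le J^2\kappa^2\ell .$

For $n>3$ this follows from (5.5) and Jung's theorem, since $f'$ has mean zero.

Let $n=3$, so that $J=1/2$. Almost every level $h>0$ is met by $f$ finitely often, with non-zero derivative, alternately upwards and downwards. Pair each upward crossing, of slope $s_1$, with the next downward one, of slope $-s_2$. By (5.6), $s_1+s_2\le\kappa$, so
$$s_1+s_2=s_1s_2\Big(\frac1{s_1}+\frac1{s_2}\Big)\le\frac{\kappa^2}4\Big(\frac1{s_1}+\frac1{s_2}\Big).$$
We sum over the pairs and integrate in $h$. The area formula gives $\int_{\{f>0\}}f'^2\le\frac14\kappa^2\,|\{f>0\}|$. The set $\{f<0\}$ is treated symmetrically, and (5.7) follows.

The curve $(x,f(x),0)$ joins $a$ to $b$ in $D$ and has length at most $\ell+\frac12\int|f'|^2$. This proves (5.4). ∎

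We can now improve (3.4).

**Proposition 5.3**

Given $n\ge3$, $M>1$ and $0<\psi_0<\pi/2$, there is $\Theta_0>0$ such that, under (5.1) with $\Theta\le\Theta_0$, every shortest path satisfies

(5.8) $\qquad\psi_0\le\phi(s)\le\pi/2\ \Longrightarrow\ \phi(s/M)\le\phi(s)+J\Theta\,(\log M+1).$

*Proof.* Suppose there is a sequence of counterexamples with $\Theta\to0$. We omit the index and pass to subsequences freely.

*Step 1: passage to the limit.* The value of $R$ plays no role here, so we scale to $s=1$. Choose coordinates in which $Y=0$, $\gamma(1)$ is on the positive $x$-axis, and $X/|X|=(\cos\phi(1),0,-\sin\phi(1))$. We may suppose that $\phi(1)\to\psi\in[\psi_0,\pi/2]$. By (3.4), $L\to\infty$, and so $|X|\to\infty$.

Write $\gamma=(x,y,z)$. Since $|\gamma'|=1$,

(5.9) $\qquad|y'|^2+z'^2\le2(1-x').$

Moreover $\int_0^1(1-x')\le1-1/K\le\Theta^2/2$. So $x(t)\to t$ uniformly on $[0,1]$, and $(y,z)/\Theta$ converges, uniformly and weakly in $H_0^1(0,1)$, to a pair $(\bar y,\bar z)$ with $\int_0^1|\bar y'|^2\le1$.

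Put $m(t)=\bar z(t)/t$. For fixed $t\in(0,1]$,
$$\cos\phi(t)=\cos\phi(1)-\Theta\,m(t)\sin\psi+o(\Theta),$$
so $(\phi(t)-\phi(1))/\Theta\to m(t)$. The failure of (5.8) therefore gives

(5.10) $\qquad m(1/M)\ge J(\log M+1).$

*Step 2: a competitor.* Let $\lambda\ge0$, and let $(\alpha,\beta)$ be a component of $\{t\in(0,1):m(t)>\lambda\}$. Then $\bar z(t)=\lambda t$ at $t=\alpha,\beta$. We claim that

(5.11) $\qquad\int_\alpha^\beta(\bar z'-\lambda)^2\le J^2(\beta-\alpha).$

Fix a small $\varepsilon>0$, and let $g>0$ be the minimum of $\bar z(t)-\lambda t$ on $[\alpha+\varepsilon,\beta-\varepsilon]$. Divide this interval by points $\alpha+\varepsilon=t_1<\dots<t_{N-1}=\beta-\varepsilon$, with mesh $h$. Put $t_0=\alpha$, $t_N=\beta$, $a_0=\gamma(\alpha)$ and $a_N=\gamma(\beta)$.

For $0<i<N$, follow an admissible path from $\gamma(t_i)$ to $X$. Its tangents tend uniformly to $(\cos\psi,0,-\sin\psi)$. After a length $O(\Theta)$ it therefore reaches a point $a_i$ with $z=\Theta\lambda t_i$. For all $i$,

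(5.12) $\qquad a_i=\big(t_i+o(1),\ \Theta\bar y(t_i)+o(\Theta),\ \Theta\lambda t_i+o(\Theta)\big).$

Let $1\le i\le N-2$, and let $\nu$ be a unit normal at a point $p\in D$ within $10\Theta|a_{i+1}-a_i|$ of $[a_i,a_{i+1}]$. We apply (5.2) to three choices of $p'$, all estimates being uniform in $p$ and $\nu$.

- The points $p'=\gamma(0),\gamma(1)$ give $\nu_x=o(1)$.
- The point $p'=X$ then gives $\nu_z\ge-o(1)$.
- Let $p'$ be a point of $\gamma([0,1])$ with the same abscissa as $p$. Then $p'-p=\Theta(0,\delta_y,\delta_z)$ with $|\delta_y|\le\sqrt h+10h+o(1)$ and $\delta_z\ge g-10h-o(1)$. For $10h<g$ this gives $\nu_z\le(\sqrt h+10h)/(g-10h)+o(1)$.

If $h$ is fixed small enough, we eventually have $|(\nu_x,\nu_z)|\le\varepsilon/4$. A rotation tending to the identity brings $a_{i+1}-a_i$ onto the $x$-axis, so Lemma 5.2 applies to $a_i,a_{i+1}$. For $i=0$ and $i=N-1$ we use instead Lemma 2.4 ii), with $K\le1+\Theta^2/2$.

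As $\gamma$ is a shortest path, $\beta-\alpha\le\sum_id_D(a_i,a_{i+1})$. Expanding $|a_{i+1}-a_i|$ by (5.12) and using the Cauchy–Schwarz inequality, we obtain
$$\int_\alpha^\beta(1-x')\le\frac{\Theta^2}2\Big[\int_\alpha^\beta|\bar y'|^2+\big(\lambda^2+(1+C\varepsilon)J^2\big)(\beta-\alpha)+2\varepsilon+o(1)\Big].$$
We compare this with (5.9) and use weak lower semicontinuity. The terms in $\bar y'$ cancel. Letting $\varepsilon\to0$ gives $\int_\alpha^\beta\bar z'^2\le(\lambda^2+J^2)(\beta-\alpha)$. This is (5.11), because $\bar z'$ has mean $\lambda$ on $(\alpha,\beta)$.

*Step 3: summation over scales.* With $w=\bar z-\lambda t$ one has $t^2m'^2=w'^2-(w^2/t)'$, and $w^2/t\to0$ as $t\to0$. Summing (5.11) over the components gives

(5.13) $\qquad\int_{\{m>\lambda\}}t^2m'^2\,dt\le J^2\,|\{m>\lambda\}| .$

Let $\tilde m(t)=\max_{[t,1]}m$. This function is non-increasing, locally absolutely continuous on $(0,1]$, and vanishes at 1. Fix $t$ and take $\lambda=\tilde m(t)$, so that $\{m>\lambda\}\subset(0,t)$. At almost every point of $(0,t)$ where $\tilde m'\ne0$, we have $m=\tilde m>\lambda$ and $m'=\tilde m'$. By (5.13),
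$$\mathcal E(t):=\int_0^t\tau^2\tilde m'(\tau)^2\,d\tau\le J^2t .$$
Integration by parts gives
$$\int_{1/M}^1t\,\tilde m'^2\,dt\le\mathcal E(1)+\int_{1/M}^1\frac{\mathcal E(t)}{t^2}\,dt\le J^2(1+\log M).$$
By the Cauchy–Schwarz inequality, $m(1/M)\le\tilde m(1/M)\le J\sqrt{(1+\log M)\log M}$. This contradicts (5.10). ∎

We arrive at the third main result.

**Theorem 5.4**

Given $n\ge3$ and $0<\eta<1$, there is $\Theta_0>0$ with the following property.

If (5.1) holds with $\Theta\le\Theta_0$ and

(5.14) $\qquad\Delta/R\le\exp\big((1-\eta)\,\pi/(2J_{n-2}\Theta)\big),$

Then $R_G^*(D)\ge R$.

Consequently:

(5.15) $\qquad\displaystyle\lim_{\Theta\to0}\Theta\log S_3(\Theta)=\pi,\qquad\lim_{\Theta\to0}\Theta\log S_n^{\rm surf}(\Theta)=\pi\sqrt{\frac{n-1}{2n-4}} .$

*Proof.* Take $R=1$. Choose $M$ large and $\psi_0$ small, so that
$$\phi_1:=3\psi_0+(1-\eta)\Big(1+\frac1{\log M}\Big)\frac\pi2<\frac\pi2 .$$
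Let $\Theta$ be so small that Proposition 5.3 applies and $\omega(\log M+\frac12)\le\psi_0$. For a shortest path of length $L\ge1$ we have, by induction on $j$,
$$\phi(LM^{-j})\le2\psi_0+jJ\Theta(\log M+1)\qquad(0\le j\le\log L/\log M).$$
Indeed, the right-hand side stays below $\pi/2$ by (5.14). At each step one uses (3.4) if the current angle is less than $\psi_0$, and (5.8) otherwise. A last use of (3.4) gives $\phi(1)\le\phi_1$.

For small $\Theta$, the right-hand side of (3.5) is thus at least 1 whenever $L\ge2/\cos\phi_1$. Shorter paths satisfy $L\le e^{T-4}$ for small $\Theta$, and were treated in the proof of Theorem 3.3. As in that proof, $R_G^*(D)\ge1$. Together with (4.11), this gives (5.15). ∎

## 6 - A CONSEQUENCE FOR NON-LINEAR LEAST SQUARES

Let $\Omega$ be a compact convex subset of a Banach space, $\varphi:\Omega\to F$ a $C^2$ map, and $z\in F$. The problem is

(6.1) $\qquad$ minimize $|\varphi(x)-z|$ over $x\in\Omega$.

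We assume that, with positive constants and for all $x\in\Omega$ and all $u$,

(6.2) $\qquad\alpha_m\|u\|\le|\varphi'(x)u|\le\alpha_M\|u\|,\qquad|\varphi''(x)(u,u)|\le\beta\|u\|^2,$

(6.3) $\qquad$ the images of the segments of $\Omega$ have deflection at most $\Theta\in(0,\pi/2]$.

As in [1, §7], $D=\varphi(\Omega)$ is then of type $(\Theta,R,\Delta)$ with $R=\alpha_m^2/\beta$ and $\Delta=\alpha_M\operatorname{diam}\Omega$. When $d(z,D)<R$, the residual decreases along every segment leading to the solution. Segments depend on the parametrization, whereas the shortest paths of $D$ do not. Our results say when the residual also decreases along the latter.

**Theorem 6.1**

There are absolute constants $c,C>0$ such that:

i) If (6.2) and (6.3) hold, $d(z,D)<\alpha_m^2/\beta$, and

(6.4) $\qquad\alpha_M\beta\operatorname{diam}\Omega/\alpha_m^2\le c\,e^{\pi/(\sqrt2\,\Theta)},$

then the residual decreases strictly along every shortest path of $D$ ending at the projection of $z$.

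ii) For each $\Theta\in(0,\pi/2]$ there is a problem with two parameters and with $z\in D$ which satisfies (6.2), (6.3), and (6.4) with $C$ in place of $c$, and which has the following property. From a certain starting point, the residual rises above its initial value along every shortest path to $z$.

*Proof.* For i), orient the path so that $\gamma(0)=\Pi z$. Then $\langle z-\gamma(0),\gamma'(0)\rangle\le0$. If the derivative of $|\gamma-z|^2$ were non-positive at some $t>0$, the point $z$ would belong to (2.2) with $s=0$. Theorem 3.3 would then give $d(z,D)\ge\rho_G(0,t)\ge R$, a contradiction.

For ii), take $\varphi(x)=(x,\Psi(x))$ from Theorem 4.2 with $q=\infty$. By Step 2 of its proof one can take $\alpha_m=1$, $\alpha_M=\sqrt2$ and $\beta$ an absolute constant, while $\operatorname{diam}\Omega\le10r_1$. With $z=X$ and starting point $O$, the conclusion is (4.4). ∎
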